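\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{obs}{Observation}
\newcommand{\Rset}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}

\begin{document}

\title{Recoverable robust representatives selection problem with weighted recovery under continuous budgeted uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jackiewicz, Kasperski and Zieli\'nski have solved the recoverable robust representatives selection problem with a continuous uncertainty budget in strongly polynomial time. In their model every replacement of an item uses one unit of the recovery budget, which makes the recovery problem totally unimodular. We ask what happens when replacements have integer weights between $0$ and $W$. Total unimodularity is lost already for $W=2$. We show that the problem nevertheless remains strongly polynomial for every fixed~$W$: instances with $N$ items can be solved in $\varphi(W)N^{O(W^2)}$ time. Under the Exponential Time Hypothesis, the exponent cannot be lowered to $o(W)$. The algorithm extends to the recoverable robust shortest path problem in all acyclic digraphs whose undirected cycles have bounded length.
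\end{abstract}

\section{Problem formulation}

Let $\mathcal{T}_1,\dots,\mathcal{T}_n$ be disjoint sets of items. The items of $\mathcal{T}_i$ are indexed by $[m_i]=\{1,\dots,m_i\}$, and $N=\sum_{i\in[n]}m_i$. A solution picks one representative of every set, so the solutions form the set
$$\mathbb{X}=\Big\{\pmb{x}\in\{0,1\}^N:\ \sum_{j\in[m_i]}x_{ij}=1,\ i\in[n]\Big\}.$$
Item $j$ of $\mathcal{T}_i$ costs $C_{ij}$ in the first stage. In the second stage its cost exceeds a nominal value $\underline{c}_{ij}$ by at most $\Delta_{ij}$, and the total excess is at most $\Gamma$. All these numbers are nonnegative rationals. The second-stage scenarios thus form the \emph{continuous budgeted uncertainty set}~\cite{NO13}
$$\mathcal{U}(\Gamma)=\{\underline{\pmb{c}}+\pmb{\delta}:\ \pmb{0}\le\pmb{\delta}\le\pmb{\Delta},\ \|\pmb{\delta}\|_1\le\Gamma\}.$$

In a recoverable robust model~\cite{LLMS09}, the first-stage solution may be changed to a limited extent once the scenario is known. The usual limit counts the replaced items. Replacements can, however, require different amounts of effort. We therefore give the replacement of item $p$ by item $j$ in $\mathcal{T}_i$ a \emph{weight} $w_{ipj}\in\Omega=\{0,\dots,W\}$, where $W\ge1$ and $w_{ipp}=0$. No symmetry or triangle inequality is assumed. For a recovery budget $k\in\{0,\dots,nW\}$, the neighborhood of $\pmb{x}\in\mathbb{X}$ is
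\begin{equation}
\mathbb{X}(\pmb{x},k)=\Big\{\pmb{y}\in\mathbb{X}:\ \sum_{i\in[n]}\sum_{p,j\in[m_i]}w_{ipj}x_{ip}y_{ij}\le k\Big\}.\label{neighb}
\end{equation}
We call the resulting problem \emph{Weighted Recoverable Robust Representatives Selection}:
\begin{equation}
\text{WRR-RS: }\min_{\pmb{x}\in\mathbb{X}}\Big(\pmb{C}^T\pmb{x}+\max_{\pmb{c}\in\mathcal{U}(\Gamma)}\ \min_{\pmb{y}\in\mathbb{X}(\pmb{x},k)}\pmb{c}^T\pmb{y}\Big).\label{wrr}
\end{equation}
The expression in parentheses is the \emph{value} of $\pmb{x}$, and its max-min part is the \emph{adversarial problem}. If $w_{ipj}=1$ for all $p\ne j$, we obtain the problem RR-RS of~\cite{JKZ26}.

We next summarize what is known. Jackiewicz, Kasperski and Zieli\'nski~\cite{JKZ26} solved RR-RS in $O(n^5m^3)$ time, where $m=\max_i m_i$. The analogous problem of selecting a given number of items from one set is also polynomial~\cite{CGKZ18}. With a discrete uncertainty budget, RR-RS is NP-hard~\cite{GLW22}. Two-stage variants, in which a partial solution is completed, are classified in~\cite{GHW26}. The recoverable robust shortest path problem in acyclic digraphs is polynomial under interval uncertainty~\cite{JKZ24a}, but it is strongly NP-hard under $\mathcal{U}(\Gamma)$, even in layered digraphs~\cite{JKZ24b}. To our knowledge, the only nontrivial digraphs on which it was known to be polynomial under $\mathcal{U}(\Gamma)$ are chains of bundles of parallel arcs, that is, the instances of RR-RS.

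The algorithm in~\cite{JKZ26} starts from the fact that, for unit weights, the linear relaxation of~\eqref{neighb} is integral. This fails for two sets whose replacements weigh $1$ and $2$, with $k=2$. Only one replacement is then possible, but the relaxation accepts all of the first together with half of the second. It is natural to ask whether tractability is lost as well. We prove the following, where $\varphi$ stands for a computable function that may differ between occurrences.
\begin{itemize}
\item WRR-RS can be solved in $\varphi(W)N^{O(W^2)}$ time (Theorem~\ref{thmalg}).
\item It is W[1]-hard with respect to $W$, and the Exponential Time Hypothesis (ETH) excludes time $\varphi(W)N^{o(W)}$ (Theorem~\ref{thmhard}).
\item The recoverable robust shortest path problem under $\mathcal{U}(\Gamma)$ is strongly polynomial in acyclic digraphs whose undirected cycles have bounded length (Theorem~\ref{thmsp}). RR-RS is the case in which this bound is two.
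\end{itemize}
These are complexity results. Our function $\varphi$ grows very fast, and we leave open where the best exponent lies between $W$ and $W^2$.

From~\cite{JKZ26} we take the plan of enumerating the dual variable of the budget and computing a shortest path in a layered digraph. The zero-sum argument of Observation~\ref{obszero} is standard in integer programming with small coefficients~\cite{EW20,PRW21}. Pawlewicz~\cite{P26} uses it to reduce a multiple-choice knapsack instance to $O(W^2)$ candidate changes, and Lemma~\ref{lface} can be viewed as a polyhedral counterpart of that reduction. Lemma~\ref{ldepth} follows from known bounds on Graver bases~\cite{KPW20}. The polytope $Q$ defined below consists of \emph{jointly mixable} distributions~\cite{WW16}. Balancing sums by swaps, as in Lemma~\ref{lwindow}, is a familiar idea in that area~\cite{PR12}. Haus~\cite{H15} tests the mixability of a matrix with a fixed number of rows by dynamic programming over its row sums. In our setting neither dimension of the matrix is fixed, and the distributions are themselves being optimized.

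\section{Reformulation of WRR-RS}
\label{secref}

We first turn the inequality in~\eqref{neighb} into an equation. Add $k$ sets of two items each, with all costs and deviations equal to zero, and with $w_{ip1}=0$ and $w_{ip2}=1$ for $p\in\{1,2\}$. These sets absorb any unused part of the recovery budget. Hence requiring total weight exactly $k$ does not change the value of any first-stage solution, and all neighborhoods stay nonempty. The numbers $n$ and $N$ grow by a factor of at most $2W+1$. In Sections~\ref{secref}--\ref{secalg} we work with this enlarged instance, and we do not use the condition $w_{ipp}=0$.

Fix $\pmb{x}\in\mathbb{X}$ and let $p_i$ be its item in $\mathcal{T}_i$. We apply the minimax theorem and dualize the maximization over $\pmb{\delta}$, as in~\cite{JKZ26}. The optimal value of the adversarial problem becomes
\begin{equation}
\min\big\{\Gamma\beta+\underline{\pmb{c}}^T\pmb{y}+\pmb{\Delta}^T\pmb{\alpha}:\ \pmb{y}\in\conv\mathbb{X}(\pmb{x},k),\ y_{ij}\le\alpha_{ij}+\beta,\ \pmb{\alpha}\ge\pmb{0},\ 0\le\beta\le1\big\}.\label{adv}
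\end{equation}
The bound $\beta\le1$ is harmless because $y_{ij}\le1$. We now replace the convex hull in~\eqref{adv} by a polytope that does not depend on $\pmb{x}$.

A \emph{pattern} is a vector $\pmb{u}\in\Omega^n$ with $\sum_i u_i=k$. Its incidence vector $\chi(\pmb{u})\in\{0,1\}^{[n]\times\Omega}$ has ones in the positions $(i,u_i)$. Let
$$Q=\conv\{\chi(\pmb{u}):\ \pmb{u}\text{ is a pattern}\}.$$
A point $\pmb{\mu}=(\pmb{\mu}_1,\dots,\pmb{\mu}_n)\in Q$ lists the marginal distributions of a random pattern. For $i\in[n]$ and $p\in[m_i]$, define
\begin{align}
d_{ip}(\pmb{\mu}_i,\beta)=\min\quad&\sum_{j\in[m_i]}(\underline{c}_{ij}y_{ij}+\Delta_{ij}\alpha_{ij})\label{loc0}\\
\text{s.t.}\quad&\sum_{j:\,w_{ipj}=u}y_{ij}=\mu_{iu},&&u\in\Omega\label{loc1}\\
&y_{ij}-\alpha_{ij}+\sigma_{ij}=\beta,&&j\in[m_i]\label{loc2}\\
&y_{ij},\alpha_{ij},\sigma_{ij}\ge0,&&j\in[m_i],\label{loc3}
\end{align}
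where an infeasible program has value $+\infty$.

\begin{lemma}
\label{lref}
The optimal value of the adversarial problem for $\pmb{x}$ equals
\begin{equation}
\min\Big\{\Gamma\beta+\sum_{i\in[n]}d_{ip_i}(\pmb{\mu}_i,\beta):\ \pmb{\mu}\in Q,\ 0\le\beta\le1\Big\}.\label{adv2}
\end{equation}
\end{lemma}
\begin{proof}
Let $\pmb{y}\ge\pmb{0}$ and define $\pmb{\mu}$ by~\eqref{loc1} with $p=p_i$. In view of~\eqref{adv}, it is enough to show that $\pmb{y}\in\conv\mathbb{X}(\pmb{x},k)$ if and only if $\pmb{\mu}\in Q$. The linear map $\pmb{y}\mapsto\pmb{\mu}$ sends each element of $\mathbb{X}(\pmb{x},k)$ to the incidence vector of a pattern, which gives one direction. Conversely, draw a pattern $\pmb{u}$ with marginals $\pmb{\mu}$. In each $\mathcal{T}_i$, draw one of the items $j$ with $w_{ip_ij}=u_i$, with probability $y_{ij}/\mu_{iu_i}$. The outcome always belongs to $\mathbb{X}(\pmb{x},k)$, and its mean is $\pmb{y}$.
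\end{proof}

For fixed $(\pmb{\mu},\beta)$, the first-stage items can now be chosen independently of each other. Thus WRR-RS is equivalent to
\begin{equation}
\min_{\pmb{\mu}\in Q,\ 0\le\beta\le1}\ \Gamma\beta+\sum_{i\in[n]}f_i(\pmb{\mu}_i,\beta),\qquad\text{where } f_i(\pmb{\mu}_i,\beta)=\min_{p\in[m_i]}\{C_{ip}+d_{ip}(\pmb{\mu}_i,\beta)\}.\label{master}
\end{equation}
The items attaining the inner minima at an optimal $(\pmb{\mu},\beta)$ form an optimal first-stage solution. Note that the functions $f_i$ need not be convex.

\section{Properties of the adversarial problem}
\label{secadv}

This section establishes three facts. Problem~\eqref{master} has an optimal solution on a grid with a polynomially bounded denominator. A grid point that is close to $Q$ lies in $Q$. Finally, a list of patterns can be rearranged so that its partial sums stay close to each other. All three rest on the following observation.

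\begin{obs}
\label{obszero}
Let $Z$ be a multiset of nonzero integers from $[-W,W]$.
\begin{enumerate}[(a)]
\item If $Z$ has at least $W$ positive and at least $W$ negative elements, then some nonempty part of $Z$ has sum zero.
\item If $Z$ has sum zero and $|Z|>2W$, then some nonempty proper part of $Z$ has sum zero.
\end{enumerate}
\end{obs}
\begin{proof}
Start from $0$ and add unused elements one at a time, taking a positive one when the current sum is at most $0$ and a negative one otherwise. Stop when no element of the required sign is left. All sums lie in $\{1-W,\dots,W\}$. In case~(a), one of the signs is required at least $W+1$ times, whereas only $W$ values of the sum require it. So some value occurs twice. In case~(b), the process uses all of $Z$, and two of the $|Z|$ sums preceding the final one coincide. In both cases, take the elements added between the two occurrences.
\end{proof}

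Put $q=8W^2$ and $H=(2W)^q$. The next lemma takes the place of total unimodularity. Its bounds do not depend on $n$ or $k$.

\begin{lemma}
\label{lface}
For every nonempty face $F$ of $Q$, the affine hull $\aff F$ is the solution set of
\begin{enumerate}[(i)]
\item the equations $\sum_{u\in\Omega}\mu_{iu}=1$, $i\in[n]$,
\item the equations $\mu_{iu}=0$ that hold on $F$,
\item at most $q$ further homogeneous equations, with integer coefficients from $[-H,H]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a pattern $\pmb{u}^0$ with $\chi(\pmb{u}^0)\in F$. A \emph{move} is a pair $(i,u)$ such that $u\ne u^0_i$ and $\mu_{iu}$ does not vanish identically on $F$. We call $i$ its \emph{index} and $u-u^0_i$ its \emph{shift}. Let $\mathcal{M}$ be the set of moves. The coordinates $\mu_a$, $a\in\mathcal{M}$, identify the solution set of (i) and (ii) with $\Rset^{\mathcal{M}}$. In these coordinates $\chi(\pmb{u}^0)$ is the origin, so $\aff F$ is a linear subspace $\Lambda$.

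Call $Z\subseteq\mathcal{M}$ \emph{balanced} if its moves have distinct indices and their shifts add up to zero. The patterns that satisfy~(ii) correspond exactly to the vectors $\pmb{1}_Z$ with $Z$ balanced. Since $F$ is a face, it has the following property:
\begin{equation}
\text{if two points of $Q$ have the same sum as two points of $F$, then both lie in $F$.}\label{faceprop}
\end{equation}
Let $\pmb{1}_Z\in F$ and let $Z'\subseteq Z$ be balanced. Then $\pmb{1}_{Z'}+\pmb{1}_{Z\setminus Z'}=\pmb{1}_Z+\pmb{0}$, so both vectors on the left lie in $F$. Call a balanced set $Z$ \emph{short} if $\pmb{1}_Z\in F$ and $|Z|\le2W$. By repeated use of Observation~\ref{obszero}(b), every vertex of $F$ is a sum of vectors of short sets. Consequently, these vectors span $\Lambda$, and for every move $a$ we can fix a short set $Z(a)$ containing $a$.

Call moves $a$ and $b$ \emph{equivalent} if they have the same shift and $\pmb{e}_a-\pmb{e}_b\in\Lambda$, where $\pmb{e}_a$ is a unit vector. We claim that there are at most $q$ equivalence classes. Consider distinct moves $a,b$ with the same shift, and hence with different indices. Say that $a$ \emph{blocks} $b$ if some move in $Z(a)$ has the index of $b$. Each move blocks at most $2W-1$ others. If neither of $a,b$ blocks the other, then the sets
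$$(Z(a)\setminus\{a\})\cup\{b\}\quad\text{and}\quad(Z(b)\setminus\{b\})\cup\{a\}$$
are balanced, and their vectors add up to $\pmb{1}_{Z(a)}+\pmb{1}_{Z(b)}$. By~\eqref{faceprop} both vectors lie in $F$, so $a$ and $b$ are equivalent. Therefore, any $h$ pairwise inequivalent moves with a common shift satisfy $\binom{h}{2}\le h(2W-1)$, that is, $h\le4W-1$. There are at most $2W$ shifts, and the claim follows.

Let $\pi$ be the linear map that adds up the coordinates within each class. Its kernel is spanned by the vectors $\pmb{e}_a-\pmb{e}_b$ with $a,b$ equivalent, so it is contained in $\Lambda$. Hence $\Lambda=\pi^{-1}(\pi(\Lambda))$. Choose a basis of $\pi(\Lambda)$ among the images of short sets and write it as the rows of a matrix. This integer matrix has at most $q$ columns and at most $q$ rows, each of $\ell_1$-norm at most $2W$. Its minors are thus at most $H$ in absolute value. By Cramer's rule, its kernel has a basis of at most $q$ integer vectors $\pmb{v}$ with $\|\pmb{v}\|_\infty\le H$. The equations $\pmb{v}^T\pi(\pmb{\mu})=0$ are the ones required in~(iii).
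\end{proof}

\begin{lemma}
\label{lgap}
Let $D$ be a positive integer and let $\pmb{\mu}\in\Rset^{[n]\times\Omega}$ be such that $D\pmb{\mu}$ is integral. If $\|\pmb{\mu}-\pmb{\nu}\|_1<1/(DH)$ for some $\pmb{\nu}\in Q$, then $\pmb{\mu}\in Q$.
\end{lemma}
\begin{proof}
For a facet $F$ of $Q$, some equation given by Lemma~\ref{lface} for $F$ fails on $Q$. Its hyperplane meets $\aff Q$ exactly in $\aff F$, so it yields an inequality defining $F$. Lemma~\ref{lface} also describes $\aff Q$. Hence $Q$ is defined by linear constraints with integer right-hand sides and integer coefficients from $[-H,H]$. If $\pmb{\mu}$ violated one of them, it would do so by at least $1/D$. But $\pmb{\nu}$ satisfies this constraint, and the two left-hand sides differ by at most $H\|\pmb{\mu}-\pmb{\nu}\|_1<1/D$.
\end{proof}

To bound denominators we use the dual treedepth of a matrix, which we call its \emph{depth}. A matrix has depth at most $\tau$ if its rows can be arranged in a rooted forest with at most $\tau$ levels so that any two rows that are nonzero in a common column lie on one root-to-leaf path. Deleting rows or appending a unit column does not increase the depth. We include a short proof of the following known bound (cf.~\cite{KPW20}).

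\begin{lemma}
\label{ldepth}
Let $\pmb{B}$ be a nonsingular matrix of depth at most $\tau$ with integer entries from $[-H,H]$. Then every entry of $\pmb{B}^{-1}$ is a ratio of two integers of absolute value at most $\rho_\tau=(2H)^{2^\tau-1}$.
\end{lemma}
\begin{proof}
A \emph{circuit} of a matrix is a nonzero kernel vector with inclusion-minimal support. We show by induction on $\tau$ that every circuit $\pmb{z}$ of a matrix $\pmb{A}$ of depth at most $\tau$, with integer entries from $[-H,H]$, is proportional to an integer vector of $\ell_1$-norm at most $\rho_\tau$. This suffices, because $(\pmb{B}^{-1}\pmb{e}_j,-1)$ is a circuit of $[\pmb{B}\mid\pmb{e}_j]$.

For $\tau=0$ there are no rows, and circuits are multiples of unit vectors. Let $\tau\ge1$. Rows in different trees have disjoint supports, so we may assume that the forest is a single tree. Let $\pmb{a}^T$ be its root, and let $\pmb{A}'$ consist of the other rows. The kernel vectors of $\pmb{A}'$ supported within the support of $\pmb{z}$ form a space of dimension one or two, since adding the equation for $\pmb{a}$ leaves dimension one. This space has a basis of circuits of $\pmb{A}'$, which can be taken integral and of norm at most $\rho_{\tau-1}$. If the dimension is one, we are done. If the basis is $\pmb{z}^1,\pmb{z}^2$, then $\pmb{z}$ is proportional to the nonzero vector $(\pmb{a}^T\pmb{z}^2)\pmb{z}^1-(\pmb{a}^T\pmb{z}^1)\pmb{z}^2$, whose norm is at most $2H\rho_{\tau-1}^2=\rho_\tau$.
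\end{proof}

\begin{lemma}
\label{lgrid}
There is a bound $\overline{D}=\varphi(W)N^2$ such that~\eqref{master} has an optimal solution $(\pmb{\mu},\beta)$ with $D\pmb{\mu}$ and $D\beta$ integral for some $D\in[\overline{D}]$.
\end{lemma}
\begin{proof}
Fix an optimal first-stage solution. Substituting \eqref{loc0}--\eqref{loc3} into~\eqref{adv2} gives a linear program in $\beta$ and $\pmb{z}=(\pmb{\mu},\pmb{y},\pmb{\alpha},\pmb{\sigma})$, where $\pmb{z}$ has $h\le(W+4)N$ components. Its variables and costs are nonnegative, so it has an optimal vertex $(\pmb{z}^*,\beta^*)$. The pair $(\pmb{\mu}^*,\beta^*)$ is optimal for~\eqref{master}.

Let $F$ be the face of $Q$ that contains $\pmb{\mu}^*$ in its relative interior. Let $\mathcal{E}$ be the set of the following equations: those of Lemma~\ref{lface} for $F$, equations \eqref{loc1} and~\eqref{loc2} for all $i$, the equation $z_j=0$ for each zero component of $\pmb{z}^*$, and the equation $\beta=\beta^*$ if $\beta^*\in\{0,1\}$. The vertex is the only solution of $\mathcal{E}$. Indeed, a second solution would give a line along which the vertex could move a little in both directions and remain feasible.

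Write $\mathcal{E}$ as $\pmb{A}\pmb{z}=\pmb{b}+\beta\pmb{b}'$. All data are integral, the entries of $\pmb{A}$ lie in $[-H,H]$, and $\|\pmb{b}'\|_\infty\le1$. The depth of $\pmb{A}$ is at most $\tau=q+W+4$. To see this, put the equations of Lemma~\ref{lface}(iii) on a path starting at the root. Below it, attach for each $i$ a path made of equation~(i) and the $W+1$ equations~\eqref{loc1}. Attach the equations~\eqref{loc2} for $\mathcal{T}_i$ as children of the end of that path. Finally, attach each equation $z_j=0$ below the lowest row containing $z_j$. The equation $\beta=\beta^*$ gives a zero row, which forms a tree of its own.

By uniqueness, $\pmb{A}$ has full column rank, so some $h$ of its rows form a nonsingular matrix~$\pmb{B}$. Let $R=(\rho_\tau)!$. By Lemma~\ref{ldepth}, the matrix $R\pmb{B}^{-1}$ is integral, with entries of absolute value at most $R\rho_\tau$. These $h$ equations are therefore equivalent to
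\begin{equation}
R\pmb{z}=\pmb{r}+\beta\pmb{r}',\label{line}
\end{equation}
where $\pmb{r},\pmb{r}'$ are integral and $\|\pmb{r}'\|_\infty\le R\rho_\tau h$. Again by uniqueness, some equation $\pmb{a}^T\pmb{z}=b_0+\beta b_0'$ of $\mathcal{E}$ holds at only one point of the line~\eqref{line}. On this line it reads $\lambda\beta=Rb_0-\pmb{a}^T\pmb{r}$, where $\lambda=\pmb{a}^T\pmb{r}'-Rb_0'$ is a nonzero integer. So $\lambda\beta^*$ is an integer. By~\eqref{line}, the number $D=R|\lambda|\le R^2(H\rho_\tau h^2+1)$ is a common denominator of $\pmb{z}^*$ and~$\beta^*$.
\end{proof}

For a pattern $\pmb{u}$, write $S_i(\pmb{u})=u_1+\dots+u_i$. The \emph{average} of a list of patterns, with repetitions allowed, is the mean of their incidence vectors.

\begin{lemma}
\label{lwindow}
For every list of patterns there is a list of the same length and the same average in which any two members $\pmb{u},\pmb{v}$ satisfy $|S_i(\pmb{u})-S_i(\pmb{v})|\le W^2$ for all $i\in[n]$.
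\end{lemma}
\begin{proof}
Among the lists with the given length and average, take one that minimizes the potential $\sum_{\pmb{u}}\sum_i S_i(\pmb{u})^2$. For two members $\pmb{u},\pmb{v}$, put $\epsilon_i=u_i-v_i$ and $E_i=S_i(\pmb{u})-S_i(\pmb{v})$. Suppose that $E_h>W^2$ for some $h$. Since $E_0=E_n=0$ and $|\epsilon_i|\le W$, at least $W$ indices $i\le h$ have $\epsilon_i>0$, and at least $W$ indices $i>h$ have $\epsilon_i<0$. Let $I^+$ consist of the $W$ largest indices of the first kind, and $I^-$ of the $W$ smallest indices of the second kind. By Observation~\ref{obszero}(a), there is a nonempty $I\subseteq I^+\cup I^-$ with $\sum_{i\in I}\epsilon_i=0$.

Swap $u_i$ and $v_i$ for all $i\in I$. This gives two patterns and preserves the average. The sum $S_i(\pmb{u})$ decreases, and $S_i(\pmb{v})$ increases, by $g_i=\sum_{j\in I,\,j\le i}\epsilon_j$. Hence the potential changes by
\begin{equation}
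-2\sum_{i\in[n]}g_i(E_i-g_i).\label{change}
\end{equation}
In $I$ the positive terms precede the negative ones, so $g_i\ge0$ for all $i$, and $g_h>0$. Moreover, $g_i=0$ unless $\min I\le i<\max I$. We show that $E_i-g_i>0$ in this range.

\emph{Case 1: $\min I\le i\le h$.} Every $j\in\{i+1,\dots,h\}$ with $\epsilon_j>0$ belongs to $I^+$. Therefore
$$E_i-g_i\ \ge\ E_h-\sum_{j\in I^+,\,j>i}\epsilon_j-\sum_{j\in I^+,\,j\le i}\epsilon_j\ \ge\ E_h-W^2>0.$$

\emph{Case 2: $h<i<\max I$.} Every $j\in\{h+1,\dots,i\}$ with $\epsilon_j<0$ belongs to $I^-$, and $g_i=\sum_{j\in I,\,j>i}|\epsilon_j|$. Therefore
$$E_i-g_i\ \ge\ E_h-\sum_{j\in I^-,\,j\le i}|\epsilon_j|-\sum_{j\in I^-,\,j>i}|\epsilon_j|\ \ge\ E_h-W^2>0.$$

Thus~\eqref{change} is negative, contrary to the choice of the list.
\end{proof}

\section{Polynomial-time algorithm for WRR-RS}
\label{secalg}

By Lemma~\ref{lgrid}, it is enough to solve~\eqref{master} for each $D\in[\overline{D}]$ and each $\beta\in\{0,\frac1D,\dots,1\}$, over the points $\pmb{\mu}\in Q$ with $D\pmb{\mu}$ integral. The objective is separable, so the only difficulty is to enforce $\pmb{\mu}\in Q$ while choosing $\pmb{\mu}_1,\dots,\pmb{\mu}_n$ one after another. We do this by building, along the way, a list of patterns whose average is close to $\pmb{\mu}$. Costs are evaluated at $\pmb{\mu}$ itself, so the rounding causes no error.

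Fix $D$ and $\beta$, and put $J=n(W+1)$ and $L=J^2DH+1$. A \emph{label} is a probability vector on $\Omega$ whose entries are multiples of $1/D$. We define a layered multidigraph $G^{D,\beta}$ with layers $V_0,\dots,V_n$. For $0<i<n$, the nodes of $V_i$ are the multisets of $L$ integers from $\{0,\dots,k\}$ whose largest and smallest elements differ by at most $W^2$. Layer $V_0$ contains only the source $s$, which consists of $L$ zeros. Layer $V_n$ contains only the sink $t$, which consists of $L$ copies of $k$.

Take a node $v\in V_{i-1}$ and add a number from $\Omega$ to each of its $L$ elements. Let $v'$ be the resulting multiset, and let $\nu_{iu}$ be the fraction of the elements to which $u$ was added. If $v'\in V_i$, we create an arc from $v$ to $v'$ for every label $\pmb{\mu}_i$ such that
\begin{equation}
|\mu_{iu}-\nu_{iu}|\le J/L,\qquad u\in\Omega.\label{close}
\end{equation}
This arc carries the label $\pmb{\mu}_i$ and costs $f_i(\pmb{\mu}_i,\beta)$, which may be $+\infty$. Arcs with the same ends and the same label are identified.

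\begin{lemma}
\label{lpath}
Let $\pmb{\mu}_1,\dots,\pmb{\mu}_n$ be labels. They are the consecutive labels of some $s$-$t$ path in $G^{D,\beta}$ if and only if $\pmb{\mu}\in Q$.
\end{lemma}
\begin{proof}
$(\Rightarrow)$ For each arc of the path, fix additions that gave rise to it. Follow the $L$ elements from $s$ to $t$, matching equal elements of a node arbitrarily. The numbers added to one element form a pattern, since they sum to $k$. The average of these $L$ patterns is the vector $\pmb{\nu}$ of the fractions $\nu_{iu}$, so $\pmb{\nu}\in Q$. By~\eqref{close}, we have $\|\pmb{\mu}-\pmb{\nu}\|_1\le J^2/L<1/(DH)$. Lemma~\ref{lgap} gives $\pmb{\mu}\in Q$.

$(\Leftarrow)$ Since $\dim Q<J$, Carath\'eodory's theorem expresses $\pmb{\mu}$ as a convex combination of at most $J$ incidence vectors of patterns. Round each coefficient up or down to a multiple of $1/L$ so that the coefficients still sum to one. This gives a list of $L$ patterns whose average $\pmb{\nu}$ satisfies~\eqref{close} for all $i$. Apply Lemma~\ref{lwindow} to this list. For each $i$, the multiset of the sums $S_i(\pmb{u})$ over the new list is a node of $V_i$. These nodes form an $s$-$t$ path with the labels $\pmb{\mu}_1,\dots,\pmb{\mu}_n$.
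\end{proof}

The algorithm computes the length $c^{D,\beta}$ of a shortest $s$-$t$ path in each $G^{D,\beta}$ and chooses a pair $(D,\beta)$ that minimizes $c^{D,\beta}+\Gamma\beta$. By Lemmas~\ref{lgrid} and~\ref{lpath}, this $\beta$ and the labels of the path solve~\eqref{master}. The items attaining the costs $f_i(\pmb{\mu}_i,\beta)$ on the path form an optimal solution of~\eqref{wrr}.

It remains to bound the running time. There are $O(\overline{D}^2)$ pairs $(D,\beta)$, and $L\le\varphi(W)N^4$ for each of them. A node is determined by its smallest element and $W^2+1$ multiplicities, so a layer has at most $(k+1)(L+1)^{W^2+1}$ nodes. To find the arcs leaving a node, process its $L$ elements one at a time. Keep all attainable pairs consisting of the multiset of sums formed so far and the multiset of numbers added so far. The sums take at most $W^2+W+1$ values and the added numbers at most $W+1$, so there are at most $(L+1)^{W^2+2W+2}$ such pairs. Each final pair is then tested against at most $(D+1)^{W+1}$ labels.

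Program \eqref{loc0}--\eqref{loc3} splits into $W+1$ continuous knapsack problems. In each of them, item $j$ offers an amount $\beta$ at unit cost $\underline{c}_{ij}$ and any further amount at unit cost $\underline{c}_{ij}+\Delta_{ij}$, so it is solved greedily. Every finite cost that arises is a linear combination of input numbers whose coefficients are multiples of $1/D$ in $[0,1]$, and hence has polynomial size. Shortest paths in an acyclic digraph take linear time. This gives the main result.

\begin{theorem}
\label{thmalg}
WRR-RS can be solved exactly with $\varphi(W)N^{O(W^2)}$ arithmetic operations. For every fixed $W$, the algorithm is strongly polynomial.
\end{theorem}

\section{The WRR-RS problem without a bound on the weights}
\label{sechard}

We return to the inequality form~\eqref{neighb} and show that the exponent in Theorem~\ref{thmalg} has to grow with $W$. In \textsc{Unary Bin Packing}, we ask whether positive integers $s_1,\dots,s_{n'}$ can be split into $\kappa$ groups, each of sum at most $B$. All numbers are written in unary. This problem is NP-hard, and it is W[1]-hard with respect to $\kappa$~\cite{JKMS13}. Under ETH it cannot be solved in $2^{o(n')}B^{o(\kappa)}$ time, where $\kappa$ is treated as a fixed constant, so that factors depending only on $\kappa$ are immaterial~\cite[Theorem~1.1]{BDW26}.

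\begin{theorem}
\label{thmhard}
WRR-RS is strongly NP-hard, and it is W[1]-hard with respect to $W$. Unless ETH fails, it cannot be solved in $\varphi(W)N^{o(W)}$ time. This holds even if $\Gamma=1$ and the weight of a replacement depends only on the item that is given up.
\end{theorem}
\begin{proof}
After adding numbers equal to $1$, we may assume that $\sum_i s_i=\kappa B$. Denote this sum by $M$, and assume $M\ge2$. Each set that we build has \emph{main} items and \emph{spare} items, and each main item $p$ is given a number $a_p$. There are $n=n'+\kappa+1$ sets:
\begin{itemize}
\item for each $i\in[n']$, a \emph{job set} with $s_i$ spare items and $\kappa$ main items, the $h$th of which has $a_p=2\kappa+h$;
\item for each $h\in[\kappa]$, a \emph{bin set} with $B$ spare items and one main item, with $a_p=4\kappa+1-h$;
\item one \emph{control set} with $M$ spare items and one main item, with $a_p=1$.
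\end{itemize}
Giving up a main item $p$ weighs $a_p$, and giving up a spare item weighs $1$. Thus $W=4\kappa$. A main item $p$ has $(C,\underline{c},\Delta)=(4\kappa-a_p,a_p,0)$, except that $\underline{c}=2$ in the control set. A spare item has $(C,\underline{c},\Delta)=(4\kappa n,0,1)$. Set $\Gamma=1$, $k=6\kappa+2$ and
$$\theta=4\kappa n-k+1/M.$$
Since $N=O(\kappa^2B)$ and all costs are polynomially bounded, it suffices to show that a packing exists if and only if some $\pmb{x}$ has value at most $\theta$.

A solution containing a spare item has value at least $4\kappa n>\theta$, so let $\pmb{x}$ consist of main items. Such solutions correspond to the assignments of jobs to bins. By the minimax theorem, the value of $\pmb{x}$ is the minimum of $\pmb{C}^T\pmb{x}+\mathrm{E}[\underline{\pmb{c}}^T\pmb{y}]+\beta$ over random recoveries $\pmb{y}\in\mathbb{X}(\pmb{x},k)$, where $\beta$ is the largest probability with which a spare item is used. Let $w(\pmb{y})$ be the total weight of $\pmb{y}$. Let $\xi(\pmb{y})=1$ if $\pmb{y}$ keeps the main item of the control set, and $\xi(\pmb{y})=0$ otherwise. Summing over the sets gives
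\begin{equation}
\pmb{C}^T\pmb{x}+\underline{\pmb{c}}^T\pmb{y}\ \ge\ 4\kappa n-w(\pmb{y})+\xi(\pmb{y}),\label{hardineq}
\end{equation}
with equality if all new items in $\pmb{y}$ are spare.

$(\Rightarrow)$ Let $\pmb{x}$ correspond to a packing, in which every bin necessarily has load $B$. For each $h$, match the $B$ spare items of the jobs in bin $h$ with the $B$ spare items of bin set $h$. Extend the resulting $M$ pairs to disjoint triples, using the spare items of the control set. Each triple defines a recovery of weight $(2\kappa+h)+(4\kappa+1-h)+1=k$. Choosing one of them uniformly at random gives $\beta=1/M$ and $\xi=0$. By the equality case of~\eqref{hardineq}, the value of $\pmb{x}$ is at most~$\theta$.

$(\Leftarrow)$ Every random recovery satisfies $w(\pmb{y})\le k$ and $\mathrm{E}[\xi(\pmb{y})]\ge\max\{0,1-M\beta\}$. The function $\max\{0,1-M\beta\}+\beta$ attains its minimum $1/M$ only at $\beta=1/M$. Hence, if $\pmb{x}$ has value at most $\theta$, then by~\eqref{hardineq} an optimal random recovery has $\beta=1/M$, and it always has $\xi(\pmb{y})=0$ and $w(\pmb{y})=k$. The replacements in the job sets and bin sets then weigh exactly $6\kappa+1$ in total.

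A replacement in a job set weighs between $2\kappa+1$ and $3\kappa$, and one in a bin set weighs between $3\kappa+1$ and $4\kappa$. The total $6\kappa+1$ can therefore be reached only by changing one bin set $h$ and the set of one job assigned to $h$. Job set $i$ is changed with probability at most $s_i\beta=s_i/M$. These probabilities add up to $1$, so they all equal their upper bounds. It follows that bin set $h$ is changed with probability equal to the load of bin $h$ divided by $M$. This probability is at most $B\beta=B/M$, so no load exceeds $B$.
\end{proof}

\section{The shortest path problem in digraphs without long cycles}
\label{secsp}

Let $\mathcal{G}=(\mathcal{V},\mathcal{A})$ be an acyclic multidigraph in which every arc lies on a source-sink path. The \emph{recoverable robust shortest path problem}~\cite{JKZ24a,JKZ24b} is~\eqref{wrr} with arcs as items and source-sink paths as solutions. A path $Y$ is in the neighborhood of a path $X$ if $|Y\setminus X|\le k$ (inclusion), $|X\setminus Y|\le k$ (exclusion), or $|X\triangle Y|\le k$ (symmetric difference).

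The cut nodes of the underlying undirected multigraph split $\mathcal{G}$ into blocks $\mathcal{G}_1,\dots,\mathcal{G}_n$, which are joined in series. Let $\ell$ be the largest number of edges on a simple undirected path inside one block. RR-RS is the case $\ell=1$. If no undirected cycle has more than $\gamma\ge2$ edges, then $\ell\le\gamma^2$ by a theorem of Dirac~\cite{D52}. The number of blocks, their sizes and $k$ are unrestricted.

\begin{theorem}
\label{thmsp}
For each of the three neighborhoods, the recoverable robust shortest path problem under $\mathcal{U}(\Gamma)$ can be solved with $\varphi(\ell)|\mathcal{A}|^{O(\ell^2)}$ arithmetic operations, and in strongly polynomial time for fixed $\ell$. Unless ETH fails, it cannot be solved in $\varphi(\ell)|\mathcal{A}|^{o(\ell)}$ time, even in layered series-parallel digraphs.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $\mathcal{T}_i$ be the set of paths from the source $s_i$ to the sink $t_i$ of $\mathcal{G}_i$. It has at most $(|\mathcal{A}|+1)^\ell$ members. Each of the three distances is additive over the blocks. Replacing $P\in\mathcal{T}_i$ by $Y\in\mathcal{T}_i$ weighs $\omega_0+\sum_{e\in Y}\omega_e$, where
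$$
\begin{array}{l|ccc}
&\omega_0&\omega_e\ (e\in P)&\omega_e\ (e\notin P)\\\hline
\text{inclusion}&0&0&1\\
\text{exclusion}&|P|&-1&0\\
\text{symmetric difference}&|P|&-1&1
\end{array}
$$
With $W=2\ell$, all partial sums of this expression along $Y$ lie in $\Omega$. We may assume $k\le nW$, and we add the $k$ auxiliary sets of Section~\ref{secref}.

Paths of one block may share uncertain arcs, so we have to redefine $d_{iP}$. Build a network whose nodes are the pairs $(v,u)$, where $v$ is a node of $\mathcal{G}_i$ and $u\in\Omega$. An arc $e=(v,v')$ has a copy from $(v,u)$ to $(v',u+\omega_e)$ whenever both nodes exist. Consider the unit flows from $(s_i,\omega_0)$ that deliver $\mu_{iu}$ to $(t_i,u)$ for each $u\in\Omega$, and write $y_e$ for the total flow on the copies of $e$. Let $d_{iP}(\pmb{\mu}_i,\beta)$ be the minimum of $\sum_e(\underline{c}_ey_e+\Delta_e\alpha_e)$ over these flows, subject to
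\begin{equation}
y_e-\alpha_e+\sigma_e=\beta,\qquad\alpha_e,\sigma_e\ge0,\qquad\text{for each arc $e$ of }\mathcal{G}_i.\label{cap}
\end{equation}
The network is acyclic. By flow decomposition, these flows are exactly the ones induced by random paths $Y\in\mathcal{T}_i$ whose weight has distribution $\pmb{\mu}_i$. Thus Lemma~\ref{lref} holds with the same proof: draw a pattern, and then draw the path in each block conditionally on its weight. This gives~\eqref{master} with $C_{iP}=\sum_{e\in P}C_e$.

The proof of Lemma~\ref{lgrid} needs bounds on the coefficients, the number of variables and the depth. The new equations have coefficients in $\{0,\pm1\}$, and there are $O(W^2|\mathcal{A}|)$ variables in total. To bound the depth, take a depth-first search tree of the undirected block. It has at most $\ell+1$ levels, and every edge of the block joins a node to one of its ancestors. Replace each node $v$ of the tree by a path made of the $W+1$ flow conservation equations at the pairs $(v,u)$. Attach equation~\eqref{cap} for $e$ below the path of the lower end of $e$. Put this tree in the place of \eqref{loc1} and~\eqref{loc2}. The depth is then at most $q+(\ell+1)(W+1)+3$, so Lemma~\ref{lgrid} holds with $\overline{D}=\varphi(\ell)|\mathcal{A}|^2$.

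Lemmas~\ref{lface}, \ref{lgap}, \ref{lwindow} and~\ref{lpath} concern only $Q$ and need no change. Each value $d_{iP}(\pmb{\mu}_i,\beta)$ is given by a linear program with a $\{0,\pm1\}$ constraint matrix, and such programs can be solved in strongly polynomial time~\cite{T86}. The algorithm of Section~\ref{secalg} therefore has the stated running time.

\emph{Lower bound.} Take the instance from Theorem~\ref{thmhard}. For each main item $p$, build a \emph{branch}. It consists of a path of $k+1+4\kappa-a_p$ arcs, followed by a bundle of internally disjoint paths of $a_p$ arcs each. The bundle has one path for $p$ and one for each spare item in the set of $p$. The first arc of such a path receives the data $(C,\underline{c},\Delta)$ of its item, and all other arcs receive zeros. Join the branches of each set in parallel, and join the sets in series.

The digraph is series-parallel and layered, so the three neighborhoods coincide if we use the budget $2k$ for symmetric difference. A change of branch needs more than $k$ new arcs, and a change inside the branch of $p$ needs exactly $a_p$. Hence a first-stage solution made of main items has the same recoveries as before, except that a main item can no longer be replaced by another main item. This can only increase its value, and the recoveries built from a packing are still available. So the equivalence in the proof of Theorem~\ref{thmhard} remains true.

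Finally, $|\mathcal{A}|$ is polynomial in $\kappa$ and $B$. A simple undirected path in a block is cut by the two terminals of the corresponding set into at most three pieces, each inside one branch. Each piece is cut by the first node of the bundle into at most two parts, of $O(\kappa)$ edges each. Thus $\ell=O(\kappa)$, and the bound follows from~\cite{BDW26}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BDW26} K.~Bringmann, A.~D\"urr, K.~W\k{e}grzycki. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999, 2026.

\bibitem{CGKZ18} A.~Chassein, M.~Goerigk, A.~Kasperski, P.~Zieli\'nski. On recoverable and two-stage robust selection problems with budgeted uncertainty. \emph{European Journal of Operational Research}, 265:423--436, 2018.

\bibitem{D52} G.~A. Dirac. Some theorems on abstract graphs. \emph{Proceedings of the London Mathematical Society}, s3-2:69--81, 1952.

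\bibitem{EW20} F.~Eisenbrand, R.~Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. \emph{ACM Transactions on Algorithms}, 16(1), 2020.

\bibitem{GHW26} M.~Goerigk, D.~Henke, L.~Wulf. The complexity landscape of two-stage robust selection problems with budgeted uncertainty. arXiv:2602.16465, 2026.

\bibitem{GLW22} M.~Goerigk, S.~Lendl, L.~Wulf. Recoverable robust representatives selection problems with discrete budgeted uncertainty. \emph{European Journal of Operational Research}, 303:567--580, 2022.

\bibitem{H15} U.-U. Haus. Bounding stochastic dependence, complete mixability of matrices, and multidimensional bottleneck assignment problems. arXiv:1407.6475, 2014.

\bibitem{JKZ24a} M.~Jackiewicz, A.~Kasperski, P.~Zieli\'nski. Recoverable robust shortest path problem under interval budgeted uncertainty representations. arXiv:2401.05715, 2024.

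\bibitem{JKZ24b} M.~Jackiewicz, A.~Kasperski, P.~Zieli\'nski. Computational complexity of the recoverable robust shortest path problem in acyclic digraphs under interval budgeted uncertainty. arXiv:2410.09425, 2024.

\bibitem{JKZ26} M.~Jackiewicz, A.~Kasperski, P.~Zieli\'nski. Recoverable robust representatives selection problem under interval continuous budgeted uncertainty. arXiv:2608.15836, 2026.

\bibitem{JKMS13} K.~Jansen, S.~Kratsch, D.~Marx, I.~Schlotter. Bin packing with fixed number of bins revisited. \emph{Journal of Computer and System Sciences}, 79:39--49, 2013.

\bibitem{KPW20} D.~Knop, M.~Pilipczuk, M.~Wrochna. Tight complexity lower bounds for integer linear programming with few constraints. \emph{ACM Transactions on Computation Theory}, 12(3), 2020.

\bibitem{LLMS09} C.~Liebchen, M.~L\"ubbecke, R.~M\"ohring, S.~Stiller. The concept of recoverable robustness, linear programming recovery, and railway applications. In \emph{Robust and Online Large-Scale Optimization}, LNCS 5868, pages 1--27. Springer, 2009.

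\bibitem{NO13} E.~Nasrabadi, J.~B. Orlin. Robust optimization with incremental recourse. arXiv:1312.4075, 2013.

\bibitem{P26} J.~Pawlewicz. Multiple-choice knapsack with small items. arXiv:2611.15780, 2026.

\bibitem{PRW21} A.~Polak, L.~Rohwedder, K.~W\k{e}grzycki. Knapsack and subset sum with small items. In \emph{Proceedings of ICALP}, 2021.

\bibitem{PR12} G.~Puccetti, L.~R\"uschendorf. Computation of sharp bounds on the distribution of a function of dependent risks. \emph{Journal of Computational and Applied Mathematics}, 236:1833--1840, 2012.

\bibitem{T86} \'E.~Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. \emph{Operations Research}, 34:250--256, 1986.

\bibitem{WW16} B.~Wang, R.~Wang. Joint mixability. \emph{Mathematics of Operations Research}, 41:808--826, 2016.

\end{thebibliography}

\end{document}
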